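\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\A}{\mathcal{A}}

\begin{document}

\title{Dynamic Logit Model with Stable Windows:\\ Sharp Limits to Identification without the Network}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\citet{gueyap2026} identifies a dynamic logit with time-varying heterogeneity from two restrictions: each movement of the unobserved term is common to agents of the same network type, and it is followed by a stable wave. This paper determines how much survives in long panels when the first restriction is dropped, so that each agent has her own effect in every two-wave window. Let covariates be constant within windows. If the effects are bounded and the state dependence parameter $\alpha$ is nonzero and lies inside a compact interval, the worst-case radius of its identified set from $m$ windows is $\varrho^{m+o(m)}$, with an explicit $\varrho\in(0,1)$. If the effects are unrestricted, two values $\alpha<\alpha'$ can generate the same outcome law at every panel length when $\alpha'<2\log\{(1+e^{\alpha})/2\}$, and cannot when the inequality is reversed. Exponential shrinkage extends to the covariate coefficients and an unrestricted fixed effect when the time-varying terms are bounded and a support condition holds. Exact stability matters: if the effect may drift by a small $\zeta$ at every wave, the worst-case radius has order $\zeta^2$ for every panel length of five or more.
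\end{abstract}

\noindent\textit{Keywords:} Dynamic logit, state dependence, time-varying heterogeneity, partial identification, social networks.

\medskip
\noindent\textit{JEL Classification:} C14, C23, C25.

\section{Introduction}

A student's attitude to risk may shift at the start of each school year and then settle until the next. A survey that asks about smoking twice a year has two observations for each value of this unobserved trait. Following her for more years adds a new unknown with every two observations. If smoking is persistent in such a survey, it is not clear whether any number of years can tell habit from a trait that is itself persistent \citep{heckman1981}.

\citet{gueyap2026} resolves the problem with friendship data. His Assumption~2 has two parts. The movement of the unobserved term is common to students of the same network type, and each movement used in estimation is followed by a stable wave. For longer panels he proposes to let movement and stability alternate. The first part is demanding. It excludes individual innovations, and his estimator needs a network that is informative enough to reveal the types. His simulations show bias when either requirement fails, and the network in his application is too sparse to be used.

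This paper asks how far identification can be pushed in the alternating design without the first part and without the network. The panel has $m$ windows of two waves. Each agent has one effect per window, and the effects may be arbitrarily dependent. There are four results. The first two take the covariates to be constant within windows, which is the population that the original comparison selects.

First, suppose the effects are bounded and the state dependence parameter $\alpha\neq0$ lies inside a compact interval. Point identification can then fail at every $m$, but the identified set shrinks exponentially. Theorem~\ref{thm:rate} gives the exact worst-case base $\varrho$ as the root of a quadratic equation. At $\alpha=0.5$, with effects bounded by $1$, $2$, or $3$ on the log-odds scale, $\varrho$ is about $0.12$, $0.41$, or $0.69$.

Second, without a bound the shrinkage stops, and Theorem~\ref{thm:limit} says where. Apart from its endpoints, the set of values that can be confused with $\alpha$ at every panel length is the interval from $\log(2e^{\alpha/2}-1)$ to $2\log\{(1+e^{\alpha})/2\}$. At $\alpha=0.5$ it runs from $0.450$ to $0.562$. This interval is the worst-case ambiguity about $\alpha$ that network matching can remove and additional waves cannot.

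Third, exponential shrinkage also holds for the covariate coefficients, with the fixed effect unrestricted, if $\alpha\ne0$, the time-varying terms are bounded, and enough agents have stable covariates (Theorem~\ref{thm:full}). Fourth, the stable wave cannot be traded for panel length in the same way. If the effect may drift by a small $\zeta$ at every wave, the worst-case ambiguity has order $\zeta^2$ with five waves and with any larger number (Theorem~\ref{thm:drift}). The lower bounds in the first two results also limit the worst-case accuracy of any estimator in the original network model, when the separation of the network types is not bounded below (Corollary~\ref{cor:network}).

Two constructions drive the results. The first is an instrument built from past outcomes. Multiplying it by the indicator of a double switch, less a constant, damps its conditional mean more than its cross moment with the current state. Repeating the step makes it behave like a randomized shifter of the lagged outcome. The second construction takes a small reweighting of the state that leaves a window and rewrites it as a random reweighting of the state that enters it, under a different $\alpha$. Passing the reweighting backward through the panel produces an exactly equivalent structure. The best rates of the two constructions coincide.

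Section~\ref{sec:lit} discusses earlier work, Section~\ref{sec:model} sets out the model, Section~\ref{sec:id} states the results, and Section~\ref{sec:conc} concludes. The theorems are proved in Appendix~\ref{sec:app}.

\section{Literature Review}\label{sec:lit}

The paper draws on two lines of work. The first removes heterogeneity exactly. When one effect covers three waves after the initial outcome, conditional likelihood identifies state dependence \citep{cox1958,chamberlain1985,hk2000}, and moment conditions do so without stable covariates \citep{kitazawa2022,dano2023,hw2025}. \citet{kitazawa2026} treats time effects shared by all agents. \citet{dhw2025} give sufficient conditions for exact elimination under general fixed-effect structures, a class that contains the window effects studied here. \citet{gueyap2026} combines conditional likelihood with the network matching of \citet{auerbach2022}. I borrow two one-window identities from this literature. One is the transition function of \citet{kitazawa2022} and \citet[Lemma~2]{dano2023}. The other is that a double switch has the same probability from either state, which \citet{ac2021} use to identify average marginal effects.

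The second line studies bounds. With only two waves per effect, point identification fails \citep{chamberlain2023}. \citet{dgkr2026} characterize the identified set through a truncated moment problem, and the first version of their paper gives analytical bounds for two waves. These are the closest results, and they describe what one window reveals. Lemma~\ref{lem:space} below uses their polynomial representation. \citet{ht2006} and \citet{bdg2023} compute identified sets for dynamic and predetermined regressors, and \citet{torgovitsky2019} bounds state dependence nonparametrically. \citet{cfhn2013} and \citet{ddl2021} obtain bounds on average effects that shrink exponentially with panel length, and \citet{dw2023} construct approximately valid moments by iteration. In these shrinkage results a longer panel brings more observations per unobserved effect. Here that number stays at two, and the gain comes from the way consecutive windows are joined. I am not aware of an earlier rate or limit for this setting.

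Two devices have familiar relatives. The best constant in the instrument balances two extreme values, like the optimal step in Richardson's iteration for linear systems. The construction for Theorem~\ref{thm:drift} exchanges an interaction between neighboring outcomes for a shared random shift, as the Hubbard--Stratonovich transformation does in statistical physics.

\section{Model}\label{sec:model}

The outcome and link equations are those of \citet{gueyap2026}. With the agent subscript suppressed,
\begin{equation}\label{eq:outcome}
y_t=\ind\{X_t'\beta+\alpha y_{t-1}+\lambda(w_t)+\mu-\varepsilon_t\ge0\},\qquad t=1,\dots,T,
\end{equation}
where $X_t\in\R^d$ is observed, $w_t\in[0,1]$ and $\mu\in\R$ are not, and $\lambda$ is unknown. Two agents are linked at wave $t$ with a probability $f$ that depends on their indices $w_t$ and their lagged outcomes. Except in Section~\ref{sec:drift}, $T=2m+1$, and window $k$ consists of waves $2k$ and $2k+1$.

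\begin{assumption}[Sampling]\label{ass:sampling}
Agents are i.i.d. The $\varepsilon_t$ are i.i.d.\ with the standard logistic distribution $F$ and are independent of the primitives $(y_0,X,w,\mu)$. Link shocks are independent across pairs and waves and of all other variables.
\end{assumption}

\begin{assumption}[Stable windows]\label{ass:stable}
$\lambda(w_{2k})=\lambda(w_{2k+1})$ for $k=1,\dots,m$.
\end{assumption}

This is Assumption~2(ii) of \citet{gueyap2026} with transition periods $1,3,\dots,2m-1$. His Assumption~2(i), the common movement, is not imposed.

Condition on $y_0$ and on a covariate path with $X_{2k}=X_{2k+1}$ for all $k$. Let $c_0$ be the log odds of $y_1=1$ given the primitives, and define the \emph{window effect} $c_k=X_{2k}'\beta+\lambda(w_{2k})+\mu+\alpha/2$. In a window with effect $c$, the outcome equals one with probability $p=F(c-\alpha/2)$ after a zero and $q=F(c+\alpha/2)$ after a one. Write $\gamma=e^\alpha$, so that $q(1-p)=\gamma p(1-q)$, and define
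\begin{equation}\label{eq:defs}
\begin{gathered}
a=p(1-q)=\frac{1}{1+\gamma+2\sqrt\gamma\cosh c},\qquad \Delta=q-p=(\gamma-1)a,\\
\phi=p+q-1,\qquad r=\frac{1-p}{1-q}=\frac{\sqrt\gamma+\gamma e^c}{\sqrt\gamma+e^c}.
\end{gathered}
\end{equation}
A subscript $k$ means evaluation at $c_k$. The functions $a$ and $\Delta$ are even in $c$, and $\phi$ is odd and strictly increasing. The function $r$ moves monotonically from $1$ to $\gamma$, and $r(-c)=\gamma/r(c)$.

Let $L_\alpha(c)\in\R^8$ be the array whose entry $(i;j,o)$ is the probability that a window entered from state $i$ has outcomes $j$ and then $o$:
\begin{equation}\label{eq:array}
\begin{array}{c|cccc}
(j,o) & (0,0)&(0,1)&(1,0)&(1,1)\\ \hline
i=0 & (1-p)^2 & ar & a & pq\\
i=1 & (1-p)(1-q) & a & a\gamma/r & q^2
\end{array}
\end{equation}
For a signed measure $\nu$, let $L_\alpha(\nu)=\int L_\alpha(c)\,d\nu(c)$. Write $\sigma_y=2y-1$. In expressions such as $\sigma_iL$ and $\sigma_oL$, each entry is multiplied by the sign of its entering or leaving state.

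A \emph{structure} is a value of $\alpha$ together with any joint law of $(c_0,\dots,c_m)$. Say that $\alpha$ and $\alpha'$ are \emph{confounded at $(m,C)$} if two structures with these values, both satisfying $|c_k|\le C$ for $k=1,\dots,m$, generate the same law of $(y_1,\dots,y_T)$. The case $C=\infty$ imposes no bound. The set of values confounded with $\alpha$ is the union of the identified sets over all structures with true value $\alpha$. It can only shrink as $m$ grows.

\section{Identification}\label{sec:id}

\subsection{Two Constructions}

Let $\chi_k=\ind\{y_{2k-1}\ne y_{2k},\ y_{2k}\ne y_{2k+1}\}$ indicate a double switch in window $k$. Given constants $b_1,b_2,\ldots$, define
\[
Z_k=\sigma_{y_1}\prod_{l=1}^k(\chi_l-b_l),\qquad u_k=\E_c[Z_k],\qquad v_k=\E_c[Z_k\sigma_{y_{2k+1}}],
\]
where $\E_c$ conditions on the primitives. Thus $|u_0|\le v_0=1$. A perfect instrument for the state $y_{2k+1}$ would have $u_k=0$ and $v_k>0$.

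\begin{lemma}[An instrument from past outcomes]\label{lem:inst}
Under Assumptions~\ref{ass:sampling} and~\ref{ass:stable}, with covariates constant within the first $k$ windows,
\begin{equation}\label{eq:rec}
u_k=(a_k-b_k)u_{k-1},\qquad v_k=(a_k-b_k\Delta_k^2)v_{k-1}-b_k\phi_k(1+\Delta_k)u_{k-1}.
\end{equation}
If $b_l=b\in(0,a_l]$ for all $l\le k$ and $0<\underline\gamma\le\min(1,\gamma)$, then
\[
v_k>0,\qquad v_k\ge\prod_{l\le k}(a_l-b),\qquad |u_k|\le(1+2\underline\gamma b)^{-k}v_k.
\]
\end{lemma}

\begin{proof}
Given the past and the entering state $i$, a double switch has probability $a$ and leaves the state at $i$. The expected sign of the state is $\phi+\Delta\sigma_i$ after one wave and $\phi(1+\Delta)+\Delta^2\sigma_i$ after two. This gives~\eqref{eq:rec}. If $|u_{k-1}|\le v_{k-1}$, then
\[
v_k\ge\big[a_k-b+b(1+\Delta_k)(1-\Delta_k-|\phi_k|)\big]v_{k-1}.
\]
Here $1+\Delta=(1-p)+q$ and $1-\Delta-|\phi|=2\min(p,1-q)$. Their product is at least $2\min\{p(1-p),q(1-q)\}=2a\min(r,\gamma/r)\ge2\underline\gamma a$. The bracket is therefore positive and at least $(1+2\underline\gamma b)(a_k-b)$. Induction completes the proof.
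\end{proof}

The instrument $Z_{m-1}$ is applied to the last window. With $\theta=(\beta,\alpha)$ and $x=X_{2m+1}-X_{2m}$, the transition function of \citet{dano2023} is
\[
\varphi(\theta)=(1-y_{2m})\exp\{y_{2m+1}(\alpha y_{2m-1}-x'\beta)\}.
\]
Let $p^+$ be the probability of a one at wave $2m+1$ after a zero. Given the primitives and the outcomes before wave $2m$, the mean of $\varphi(\theta)$ is $1-p^+$. Indeed, if $O$ denotes the odds of $y_{2m}=1$, then $e^{\alpha y_{2m-1}-x'\beta}p^+=O(1-p^+)$, so the mean is $(1+O)^{-1}(1+O)(1-p^+)$. Consequently, at the true parameter,
\begin{equation}\label{eq:moment}
\big|\E_c[Z_{m-1}\varphi(\theta)]\big|\le|u_{m-1}|.
\end{equation}

The next lemma reduces the construction of equivalent structures to a single window.

\begin{lemma}[Passing a reweighting backward]\label{lem:glue}
Let $\nu$ be a probability measure and $\delta_0,\dots,\delta_m\in(0,1)$. Suppose that, for each $k=1,\dots,m$ and each $s\in\{-1,1\}$, there are finitely supported nonnegative measures $\nu_+,\nu_-$ on $\{c\in\R:|c|\le C\}$ such that
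\begin{equation}\label{eq:glue}
(1+s\delta_k\sigma_o)L_\alpha(\nu)=(1+\delta_{k-1}\sigma_i)L_{\alpha'}(\nu_+)+(1-\delta_{k-1}\sigma_i)L_{\alpha'}(\nu_-).
\end{equation}
Then the outcome law generated by $\alpha$, $c_0=0$, and i.i.d.\ window effects with law $\nu$ is also generated by $\alpha'$ and a finitely supported law of effects with $|c_k|\le C$ for $k\ge1$.
\end{lemma}

\begin{proof}
The probability of a path is $\frac12\prod_kL_\alpha(\nu)(y_{2k-1};y_{2k},y_{2k+1})$. Multiply it by $1=\frac12\sum_s(1+s\delta_m\sigma_{y_T})$ and apply~\eqref{eq:glue} to window $m$ in each term. Each resulting term carries a factor $1\pm\delta_{m-1}\sigma_{y_{2m-1}}$, so~\eqref{eq:glue} applies to window $m-1$, and so on. At the end the path probability is a finite sum of terms
\[
\tfrac12(1\pm\delta_0\sigma_{y_1})\prod_kL_{\alpha'}(c_k)(y_{2k-1};y_{2k},y_{2k+1}),
\]
with nonnegative coefficients that do not depend on the path. Each term is a path probability under $\alpha'$, with $c_0=\pm\log\{(1+\delta_0)/(1-\delta_0)\}$. Summing over paths shows that the coefficients add to one.
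\end{proof}

\subsection{Bounded Window Effects}

Fix a compact interval $\A$ and $0<C<\infty$. The worst-case radius of the identified set is
\[
\omega_m(\alpha,C)=\sup\{|\alpha'-\alpha|:\alpha'\in\A\text{ is confounded with }\alpha\text{ at }(m,C)\}.
\]
Let $\varrho=\varrho(\alpha,C)$ solve
\begin{equation}\label{eq:rho}
\frac{(1-\varrho)\,a(0)}{1-\varrho\,\Delta(0)^2}=\frac{(1+\varrho)\,a(C)}{1+\varrho\,\Delta(C)^2}.
\end{equation}
On $[0,1]$ the left side decreases strictly from $a(0)$ to zero, and the right side increases from $a(C)<a(0)$. There is thus exactly one solution in $(0,1)$.

\begin{theorem}[Exact rate]\label{thm:rate}
Suppose Assumptions~\ref{ass:sampling} and~\ref{ass:stable} hold and covariates are constant within windows. For $\alpha\ne0$ in the interior of $\A$,
\[
\lim_{m\to\infty}\omega_m(\alpha,C)^{1/m}=\varrho(\alpha,C).
\]
Moreover, for each $\varrho'\in(0,\varrho)$ there are $\kappa>0$ and a law $\nu$ on five points of $[-C,C]$ with the following property. If $c_0=0$ and the window effects are i.i.d.\ with law $\nu$, then for every $m$ the identified set contains $[\alpha-\kappa(\varrho')^m,\ \alpha+\kappa(\varrho')^m]$.
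\end{theorem}

The value $\alpha=0$ is exceptional, because one window already reveals the sign of $\alpha$. By~\eqref{eq:array}, the ratio of the probabilities of $(y_1,y_2,y_3)=(0,0,1)$ and $(0,1,0)$ is a weighted average of $r_1$, which lies on the same side of one as $\gamma$. Hence $\omega_m(0,C)=0$.

Equation~\eqref{eq:rho} shows that $1-\varrho$ has order $e^{-C}$ as $C\to\infty$. This suggests that shrinkage may stop when no bound is available.

\subsection{Unrestricted Window Effects}

\begin{theorem}[Exact limit]\label{thm:limit}
Suppose Assumptions~\ref{ass:sampling} and~\ref{ass:stable} hold and covariates are constant within windows. Let $\alpha<\alpha'$ and $U(\alpha)=2\log\{(1+e^\alpha)/2\}$.
\begin{enumerate}[label=(\alph*)]
\item If $\alpha'<U(\alpha)$, then $\alpha$ and $\alpha'$ are confounded at $(m,\infty)$ for every $m$. Either one of the two structures can be given i.i.d.\ window effects from a five-point law that does not depend on $m$.
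\item If $\alpha'>U(\alpha)$, then $\alpha$ and $\alpha'$ are not confounded at $(m,\infty)$ once $m$ is large enough.
\end{enumerate}
\end{theorem}

The theorem leaves the case of equality undecided. Applying it on both sides of $\alpha$ gives the interval in the introduction, with lower endpoint $-\infty$ when $e^{\alpha/2}\le1/2$. Since $U(\alpha)=\alpha+2\log\cosh(\alpha/2)$, the permanent ambiguity is about $\alpha^2/4$ on each side when $\alpha$ is small.

\subsection{Covariate Effects and an Unrestricted Fixed Effect}

Theorem~\ref{thm:rate} bounds the whole window effect, and hence $\mu$. For exponential shrinkage it is enough to bound the time-varying terms. Changes in covariates between windows can be absorbed by the window effects, so I use changes within the last window to learn $\beta$. Fix a basis $x_1,\dots,x_d$ of $\R^d$, put $x_0=0$, and define
\[
\mathcal E_s=\{X_{2k+1}=X_{2k}\text{ for all }k<m,\ \ X_{2m+1}-X_{2m}=x_s\}.
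\]

\begin{theorem}[All coefficients]\label{thm:full}
Consider the models~\eqref{eq:outcome} that satisfy Assumptions~\ref{ass:sampling} and~\ref{ass:stable}, with $\theta$ in a compact set $\Theta$, $|\lambda|\le B$, $\|X_t\|\le B$, and $\mu$ unrestricted. Suppose the true model has $\alpha\ne0$ and, for some $\pi\in(0,1)$,
\[
\Prob(\mathcal E_s,\ |\mu|\le B)\ge\pi^m,\qquad s=0,\dots,d.
\]
There are $K<\infty$ and $\vartheta<1$, depending only on $\Theta$, $B$, $\pi$, $\alpha$, and the $x_s$, such that every model in the class with the same law of outcomes and covariates has a parameter $\tilde\theta$ with $\|\tilde\theta-\theta\|\le K\vartheta^m$.
\end{theorem}

The support condition allows the share of agents with stable covariates to fall geometrically, as it does with i.i.d.\ discrete covariates. No claim is made that $\vartheta$ is the best base.

\subsection{Inexact Stability}\label{sec:drift}

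Assumption~3 of \citet{gueyap2026} permits a small idiosyncratic movement at every wave, including the stable ones. To see its effect, drop Assumption~\ref{ass:stable} and give each wave its own effect. A structure is now a value of $\alpha$ and a law of $(c_1,\dots,c_T)$ given $y_0$, and $y_t$ equals one with probability $F(c_t+\alpha\sigma_{y_{t-1}}/2)$.

\begin{theorem}[A floor under drift]\label{thm:drift}
Suppose Assumption~\ref{ass:sampling} holds, and fix $\alpha$ and $C<\infty$. There are $\kappa,K,\zeta_0>0$, not depending on $T$, such that the following hold for $0<\zeta\le\zeta_0$.
\begin{enumerate}[label=(\alph*)]
\item If $|\alpha'-\alpha|\le\kappa\zeta^2$, then for every $c\in[-C,C]^T$ the outcome law under $(\alpha,c)$ is a finite mixture of outcome laws under $(\alpha',c')$ with $\max_t|c_t'-c_t|\le\zeta$.
\item If $T\ge5$ and two structures with values $\alpha$ and $\alpha'$ generate the same outcome law and satisfy $|c_{t+1}-c_t|\le\zeta$ for all $t$, then $|\alpha'-\alpha|\le K\zeta^2$.
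\end{enumerate}
\end{theorem}

Part (a), applied to a constant path with $\zeta/2$ in place of $\zeta$, shows that the order in part (b) cannot be improved at any panel length. A long panel can therefore overcome bounded movements of any size at every second wave, but not small movements at every wave.

\subsection{Implications for the Network Model}

The root-$n$ result in Theorem~3 of \citet{gueyap2026} holds for each fixed design with finitely many types. The preceding lower bounds show what any method must lose when the design is not fixed in advance.

\begin{corollary}[Worst-case error with the network observed]\label{cor:network}
Let $\alpha$ and $\alpha'$ be confounded at $(m,C)$. For every $n$ and every estimator $\hat\alpha$ based on the outcomes and all the networks of $n$ agents,
\[
\sup\E|\hat\alpha-\alpha_0|\ge|\alpha'-\alpha|/2.
\]
The supremum is over finite-type designs without covariates that have true value $\alpha_0\in\{\alpha,\alpha'\}$ and window effects bounded by $C$, and that satisfy Assumption~1, both parts of Assumption~2, and the rank condition of \citet{gueyap2026}, with distinct link profiles for distinct types.
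\end{corollary}

\begin{proof}
By Carath\'eodory's theorem, both laws of effects can be taken to have finite support. Set $y_0=\mu=0$. In each structure, assign a different point of $(0,1]$ to every combination of a supported path and a wave, and define $\lambda$ there to reproduce the effect. The current index then determines the next movement of $\lambda$, which can be extended continuously to $[0,1]$ and set to zero within windows.

Let $f(w,w')=\frac12+\eta ww'$ with $0<\eta<\frac12$. Distinct indices have distinct link profiles, so the movement is common within network types. Every outcome path has positive probability for every type, which gives the rank condition. Each link can be coupled with a fair coin so that they differ with probability at most $\eta$. The two data laws are therefore within total variation distance $\eta Tn^2$, and the two risks add to at least $|\alpha'-\alpha|(1-\eta Tn^2)$ by the usual two-point argument. Let $\eta\downarrow0$.
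\end{proof}

\section{Conclusion}\label{sec:conc}

The two identifying restrictions of \citet{gueyap2026} play different roles in long panels. With stable covariates and bounded effects, additional windows replace the common movement and the network up to an error whose exponential rate is~\eqref{eq:rho}. With unrestricted effects they replace them up to an explicit interval. Additional waves do not replace exact stability.

The upper bounds concern identification. They rely on population moments that can be exponentially small in $m$, and I make no claim about their precision in samples of realistic size. Optimal estimation rates when both $n$ and $m$ grow, and the exact rate for $\beta$, remain open.

\appendix
\section{Appendix}\label{sec:app}

\subsection{The Linear Span of a Window}

For $N\in\R^8$, define $R(N)\in\R^3$ by
\[
R(N)=\frac12\sum_{i,j,o}\sigma_i\,\big(1,\ \chi,\ \sigma_j\gamma^{\chi}\big)\,N(i;j,o),\qquad\chi=\ind\{i\ne j,\ j\ne o\}.
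\]
Substituting~\eqref{eq:array} and using $\gamma a=q(1-p)$ gives
\begin{equation}\label{eq:R}
\begin{gathered}
R(L_\alpha(c))=0,\qquad R(\sigma_iL_\alpha(c))=h(c):=(1,a,\phi),\\
R(\sigma_oL_\alpha(c))=\tilde h(c):=(\Delta^2,a,\Delta\phi).
\end{gathered}
\end{equation}

\begin{lemma}[Window space]\label{lem:space}
For $\alpha\ne0$, the span $W_\alpha$ of $\{L_\alpha(c):c\in\R\}$ has dimension five, any five distinct values of $c$ give a basis, and $W_\alpha=\ker R$. For $C>0$, the vectors $h(-C),h(0),h(C)$ are linearly independent.
\end{lemma}

\begin{proof}
Each entry of $L_\alpha(c)$ is a polynomial in $e^c$ of degree at most four, divided by $(e^c+\sqrt\gamma)^2(1+\sqrt\gamma e^c)^2$. Linear combinations of the entries include $1,p,p^2,q,q^2$. These are independent, because $p$ and $q$ have different poles as functions of $e^c$. The numerators therefore span all polynomials of degree at most four, and the first two claims follow from the Vandermonde determinant. The three vectors $h$ are independent because $a(-C)=a(C)\ne a(0)$ and $\phi(C)=-\phi(-C)\ne0=\phi(0)$. Thus $R$ is onto, and its five-dimensional kernel contains, and so equals, $W_\alpha$.
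\end{proof}

\subsection{Proof of Theorem~\ref{thm:rate}}

Let $\underline a>0$ be the minimum of $a$ over parameter values in $\A$ and $|c|\le C$, and let $\underline\gamma=\min(1,e^{\min\A})$. Write $Z,u,v$ for $Z_{m-1},u_{m-1},v_{m-1}$, and let $J$ indicate $(y_{2m-1},y_{2m},y_{2m+1})=(1,0,1)$.

\medskip
\textit{Step 1: From the instrument to the parameter.} Take two structures with values $\alpha,\alpha'\in\A$ and the same outcome law. Suppose that one choice of constants $b_k$ gives $v>0$ and $|u|\le tv$ under both, where $t\le1/2$. Under either structure,
\[
\E[ZJ]=\E[a_m(u+v)/2]\ge\underline a\,\E[v]/4>0.
\]
By~\eqref{eq:moment}, both $|\E[Z\varphi(\alpha)]|$ and $|\E[Z\varphi(\alpha')]|$ are then at most $4t\,\E[ZJ]/\underline a$. These expectations depend only on the common outcome law. With stable covariates, $\varphi(\alpha)-\varphi(\alpha')=(e^\alpha-e^{\alpha'})J$. Hence
\begin{equation}\label{eq:gap}
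|e^\alpha-e^{\alpha'}|\le8t/\underline a.
\end{equation}
Taking $b_k=\underline a$ in Lemma~\ref{lem:inst} shows that $\omega_m\to0$.

\medskip
\textit{Step 2: The best constant.} Let $b_*\in(a(C),a(0))$ be the common value of the two sides of~\eqref{eq:rho}. Since $\Delta=(\gamma-1)a$ and $|\Delta|<1$, both $a/(1-\varrho\Delta^2)$ and $a/(1+\varrho\Delta^2)$ increase with $a$. For $|c|\le C$ it follows that
\[
\frac{(1-\varrho)a}{1-\varrho\Delta^2}\le b_*\le\frac{(1+\varrho)a}{1+\varrho\Delta^2},\qquad\text{that is,}\qquad|a-b_*|\le\varrho\,(a-b_*\Delta^2).
\]
Also $a-b_*\Delta^2\ge a\{1-\Delta(0)^2\}>0$. Fix $\varrho'\in(\varrho,1)$. By continuity and compactness, there are $t_0\in(0,1/2]$ and a neighborhood of $\alpha$ such that, for all parameter values in it and all $|c|\le C$,
\[
|a-b_*|<\varrho'\,(a-b_*\Delta^2-2b_*t_0).
\]
Because $|\phi(1+\Delta)|\le2$, the recursion~\eqref{eq:rec} now shows that a step with $b_k=b_*$ keeps $v_k$ positive and multiplies $|u_k|/v_k$ by at most $\varrho'$, provided that the ratio was at most $t_0$ before the step.

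Choose $k_0$ with $(1+2\underline\gamma\,\underline a)^{-k_0}\le t_0$. Use $b_k=\underline a$ for $k\le k_0$ and $b_k=b_*$ afterward. For large $m$, Step~1 places every confounded $\alpha'$ in the neighborhood, so~\eqref{eq:gap} holds with $t=t_0(\varrho')^{m-1-k_0}$. Therefore $\limsup\omega_m^{1/m}\le\varrho$.

\medskip
\textit{Step 3: A least favorable law.} Let $\nu_*$ be the probability measure with masses proportional to $1+\varrho\Delta(C)^2$ at $0$ and $\{1-\varrho\Delta(0)^2\}/2$ at each of $\pm C$. Let $\xi_*$ equal $\nu_*$ at $0$ and $-\nu_*$ at $\pm C$. Then
\[
\int h\,d\xi_*=\varrho\int\tilde h\,d\nu_*.
\]
In the first coordinate both sides equal $\varrho\{\Delta(0)^2+\Delta(C)^2\}$ before normalization. The second coordinate is~\eqref{eq:rho}. The third vanishes on both sides by symmetry.

Now fix $\varrho'\in(0,\varrho)$. Let $\nu$ put weight $1-\tau$ on $\nu_*$ and $\tau/2$ on each of $\pm C/2$. By Lemma~\ref{lem:space}, a unique signed measure $\xi$ on $\{-C,0,C\}$ satisfies
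\begin{equation}\label{eq:balance}
\int h\,d\xi=\varrho'\int\tilde h\,d\nu.
\end{equation}
At $\tau=0$ it is $(\varrho'/\varrho)\xi_*$. For a small $\tau>0$, fixed from here on, both $\nu+\xi$ and $\nu-\xi$ therefore have positive mass at all five points.

\medskip
\textit{Step 4: An exact one-window identity.} For signed measures $\xi_1$ on the five points and $\xi_2$ on $\{-C,0,C\}$, put
\[
\Phi_{\alpha'}(\xi_1,\xi_2)=L_{\alpha'}(\xi_1)+\sigma_iL_{\alpha'}(\xi_2).
\]
This is a linear map from $\R^8$ to $\R^8$, smooth in $\alpha'$. It is invertible at $\alpha'=\alpha$. Indeed, if it vanishes, applying $R$ gives $\xi_2=0$, and Lemma~\ref{lem:space} then gives $\xi_1=0$. For $\alpha'$ near $\alpha$ and $\delta\ne0$, we can thus solve
\begin{equation}\label{eq:solve}
\Phi_{\alpha'}(\xi_1,\xi_2)=\frac{L_\alpha(\nu)-L_{\alpha'}(\nu)}{\delta}+\varrho'\sigma_oL_\alpha(\nu)-\sigma_iL_{\alpha'}(\xi).
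\end{equation}
At $\alpha'=\alpha$ the right side does not depend on $\delta$ and lies in $\ker R$, by~\eqref{eq:R} and~\eqref{eq:balance}, so $\xi_2=0$. If $0<|\delta|\le\eta$ and $|\alpha'-\alpha|\le\eta|\delta|$, the right side and $\Phi_{\alpha'}^{-1}$ differ from their values at $\alpha$ by $O(\eta)$. Hence $\xi_1=O(1)$ and $\xi_2=O(\eta)$, uniformly. For a small fixed $\eta$, the measures
\[
\nu_\pm=\tfrac12\{\nu+\delta\xi_1\pm(\xi+\xi_2)\}
\]
are then nonnegative, and~\eqref{eq:solve} rearranges to
\[
(1+\varrho'\delta\sigma_o)L_\alpha(\nu)=(1+\delta\sigma_i)L_{\alpha'}(\nu_+)+(1-\delta\sigma_i)L_{\alpha'}(\nu_-).
\]
Both signs of $\delta$ are allowed. Lemma~\ref{lem:glue} therefore applies with $\delta_k=\eta(\varrho')^k$ whenever $|\alpha'-\alpha|\le\eta^2(\varrho')^m$, and these values lie in $\A$ if $\eta$ is small. This proves the second statement with $\kappa=\eta^2$. Letting $\varrho'\uparrow\varrho$ gives $\liminf\omega_m^{1/m}\ge\varrho$. \qed

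\subsection{Proof of Theorem~\ref{thm:limit}}

Write $\gamma'=e^{\alpha'}$ and $M=(1+\gamma)/2$, so that $e^{U(\alpha)}=M^2$.

\medskip
\textit{Part (a), Step 1: Windows with unequal outcomes.} Choose $\psi$ with $\sqrt{\gamma'}<\psi<M$. For both $\tilde\alpha\in\{\alpha,\alpha'\}$, with $\tilde\gamma=e^{\tilde\alpha}$,
\begin{equation}\label{eq:psi}
\sqrt{\tilde\gamma}<\psi<(1+\tilde\gamma)/2.
\end{equation}
In particular $\tilde\alpha\ne0$. Only~\eqref{eq:psi} is used below, so the roles of $\alpha$ and $\alpha'$ can be exchanged.

The point $(r,\tilde\gamma/r)$ equals $(\sqrt{\tilde\gamma},\sqrt{\tilde\gamma})$ at $c=0$. It tends to $(1,\tilde\gamma)$ as $c\to-\infty$ and to $(\tilde\gamma,1)$ as $c\to\infty$. By~\eqref{eq:psi}, for a large $D$ the points at $c=-D,0,D$ form a triangle with $(\psi,\psi)$ in its interior. For $z\in\R^3$, let $S_{\tilde\alpha}(z)$ be the unique linear combination of $L_{\tilde\alpha}(-D),L_{\tilde\alpha}(0),L_{\tilde\alpha}(D)$ with entries
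\[
(0;1,0)=(1;0,1)=z_1,\qquad(0;0,1)=z_2,\qquad(1;1,0)=z_3.
\]
By~\eqref{eq:array}, its three coefficients are positive for all $z$ in a compact neighborhood $\mathcal Z$ of $z_*=(1,\psi,\psi)$.

\medskip
\textit{Step 2: Windows with equal outcomes.} Let $H_o$ be the array with ones at $(0;o,o)$ and $(1;o,o)$ and zeros elsewhere. Then $H_0$ and $H_1$ are the limits of $L_{\tilde\alpha}(c)$ as $c\to-\infty$ and $c\to\infty$. They lie in $W_{\tilde\alpha}$ and vanish at the four entries of Step~1, so they complete the three arrays of that step to a basis of $W_{\tilde\alpha}$. An array with five strictly positive coordinates in this basis keeps them when $H_0,H_1$ are replaced by $L_{\tilde\alpha}(-D'),L_{\tilde\alpha}(D')$ for a large $D'$. Every such array therefore equals $L_{\tilde\alpha}(\tilde\nu)$ for a positive measure $\tilde\nu$ on five real points.

For a small $\eta>0$, choose $\pi_0=\frac12+O(\eta)$ so that each row of
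\[
L=\eta S_\alpha(z_*)+\pi_0(H_0+H_1)
\]
sums to one. Then $L=L_\alpha(\nu)$ for a five-point probability law $\nu$.

\medskip
\textit{Step 3: The one-window identity.} Given $\delta$ and $\tau$, put $\hat\delta=(1-2\tau)\delta$ and
\[
z=\Big(1-\tau,\ \ \psi\,\frac{1+\hat\delta-\tau(1+\delta)}{1-\delta},\ \ \psi\,\frac{1-\hat\delta-\tau(1-\delta)}{1+\delta}\Big).
\]
Fix $\bar\delta\in(0,1/4)$ such that $z\in\mathcal Z$ whenever $|\delta|\le\bar\delta$ and $0<\tau\le\bar\delta$. For such $\tau$ and $\bar\delta/2\le|\delta|\le\bar\delta$, I solve
\begin{equation}\label{eq:one}
(1+\hat\delta\sigma_o)L=(1+\delta\sigma_i)N_++(1-\delta\sigma_i)N_-
\end{equation}
with
\[
N_+=\eta S_{\alpha'}(z)+\pi_0^+H_0+\pi_1^+H_1,\qquad N_-=\eta\tau S_{\alpha'}(z_*)+\pi_0^-H_0+\pi_1^-H_1.
\]
The definition of $z$ makes~\eqref{eq:one} hold at the four entries with $j\ne o$. For each $o$, the two entries $(i;o,o)$ require
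\[
(\pi_o^++\pi_o^-)+\delta\sigma_i(\pi_o^+-\pi_o^-)=\tfrac12(1+\hat\delta\sigma_o)+O(\eta),\qquad i=0,1.
\]
The remainders do not involve $\pi_o^\pm$ and are uniform in $\delta$ and $\tau$. The solution is $\pi_o^\pm=\frac14(1+\hat\delta\sigma_o)+O(\eta/\bar\delta)$. It is positive for a small $\eta$ that does not depend on $\delta$ or $\tau$. By Step~2, $N_\pm=L_{\alpha'}(\nu_\pm)$ for finitely supported positive measures $\nu_\pm$.

Given $m$, take $\tau\in(0,\bar\delta]$ with $(1-2\tau)^m\ge1/2$. Lemma~\ref{lem:glue} with $\delta_k=\bar\delta(1-2\tau)^k$ proves part (a).

\medskip
\textit{Part (b).} Let $\mathcal G$ be the event that $y_1=0$ and every window has outcomes $(1,0)$. For $k<l$, let $\mathcal G_{kl}$ be the same event with $(0,1)$ in windows $k,\dots,l-1$. By~\eqref{eq:array},
\[
\Prob(\mathcal G_{kl}\mid c)=\Prob(\mathcal G\mid c)\,\gamma r_k/r_l.
\]
Let $m\ge2$ and $\ell=\lceil\sqrt m\rceil$. Write $\langle\cdot\rangle$ for the average over all pairs $k<l$ within a run of $\ell$ consecutive windows, and then over the $m-\ell+1$ such runs. Put $\tau_m=\ell/(m-\ell+1)$. For any real sequence $g_k$, telescoping over the runs bounds $|\langle g_k-g_l\rangle|$ by $\tau_m$ times the range of the sequence.

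The range of $\log r_k$ is at most $|\alpha|$, so Jensen's inequality gives $\langle\gamma r_k/r_l\rangle\ge\gamma e^{-|\alpha|\tau_m}$. For an upper bound, let $g_k=r_k-M$, so that $|g_k|\le|\gamma-1|/2$. Since $r$ lies between $1$ and $\gamma$, we have $r+\gamma/r\le2M$, and hence
\[
\gamma r_k/r_l\le(M+g_k)(M-g_l)=M^2+M(g_k-g_l)-g_kg_l.
\]
Within each run $(\sum g_k)^2\ge0$, which implies $\langle-g_kg_l\rangle\le\max_kg_k^2/(\ell-1)$. Multiplying these bounds by $\Prob(\mathcal G\mid c)$ and integrating gives, for every structure,
\[
\gamma e^{-|\alpha|\tau_m}\le\frac{\langle\Prob(\mathcal G_{kl})\rangle}{\Prob(\mathcal G)}\le M^2+M|\gamma-1|\tau_m+\frac{(\gamma-1)^2}{4(\ell-1)}.
\]
The middle term depends only on the outcome law. If $\alpha$ and $\alpha'$ are confounded, the lower bound for $\alpha'$ and the upper bound for $\alpha$ give $\gamma'\le M^2+O(m^{-1/2})$. This fails for large $m$ when $\gamma'>M^2$. \qed

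\subsection{Proof of Theorem~\ref{thm:full}}

Define $c_k$ from wave $2k$, also in the last window. In every model of the class, the effects of one agent differ by at most a constant $D$, because $\mu$ cancels. Since $|d\log a/dc|\le1$, her values $a_k$ are within a factor $e^D$ of one another. In the true model there is a constant $a_*>0$ with $a_k\ge a_*$ whenever $|\mu|\le B$. Use the constants $b_k=b=\pi a_*e^{-D}/8$, and keep the notation $Z,u,v,J$. Write $\E_s[\,\cdot\,]=\E[\,\cdot\,\ind_{\mathcal E_s}]$. Because $\Theta$ is compact, it suffices to treat large $m$.

\medskip
\textit{Step 1: The instrument is nearly valid in every equivalent model.} In a given model, call an agent regular if $a_k\ge b$ for all $k\le m$. On $\mathcal E_s$, Lemma~\ref{lem:inst} shows that a regular agent has $v>0$ and $|u|\le tv$. Here $t=(1+2\underline\gamma b)^{-(m-1)}$, with $\underline\gamma$ the minimum of $\min(1,\gamma)$ over $\Theta$. Any other agent has $a_k\le be^D$ for all $k$. Since $|\chi_k-b|$ has conditional mean at most $a_k+b$, such an agent satisfies
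\[
|u|,\ |v|\ \le\ \E_c|Z|\ \le\ (\pi a_*/4)^{m-1}=:Q.
\]
The quantity $V_s=\E_s[Z\sigma_{y_{2m-1}}]=\E_s[v]$ is observable. In the true model, Lemma~\ref{lem:inst} gives $V_s\ge\pi^m(a_*/2)^{m-1}-Q$, so $V_s>0$ and $Q=O(2^{-m}V_s)$. Let $\vartheta=\max\{1/2,(1+2\underline\gamma b)^{-1}\}$. In any equivalent model with parameter $\tilde\theta$, including the true one, \eqref{eq:moment} yields
\begin{equation}\label{eq:near}
\big|\E_s[Z\varphi(\tilde\theta)]\big|\le\E_s|u|\le t(V_s+Q)+Q=O(\vartheta^mV_s).
\end{equation}
The remaining expectations are evaluated in the true model.

\medskip
\textit{Step 2: State dependence.} We have $\E_0[ZJ]=\E_0[a_m(u+v)/2]\ge bV_0/2-O(\vartheta^mV_0)$. On $\mathcal E_0$, $\varphi(\theta)-\varphi(\tilde\theta)=(\gamma-\tilde\gamma)J$. Thus~\eqref{eq:near} gives $\gamma-\tilde\gamma=O(\vartheta^m)$.

\medskip
\textit{Step 3: Covariate effects.} Let $I=\ind\{y_{2m}=y_{2m+1}=0\}$. On $\mathcal E_s$,
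\[
e^{x_s'\beta}\varphi(\theta)-e^{x_s'\tilde\beta}\varphi(\tilde\theta)=\big(e^{x_s'\beta}-e^{x_s'\tilde\beta}\big)I+(\gamma-\tilde\gamma)J.
\]
Since $|\E_s[ZJ]|\le\E_s[|u|+|v|]=O(V_s)$, Step~2 and~\eqref{eq:near} imply
\[
\big(e^{x_s'\beta}-e^{x_s'\tilde\beta}\big)\,\E_s[ZI]=O(\vartheta^mV_s).
\]
Conditioning on the entering state gives
\[
\E_c[ZI]=\tfrac12(1-p^+)\{(1-\phi_m)u-\Delta_mv\}.
\]
For a regular agent, $\Delta_m$ has the sign of $\alpha$ and $|\Delta_m|\ge|\gamma-1|b$. Also $1-p^+\ge e^{-|x_s'\beta|}(1-p_m)\ge e^{-|x_s'\beta|}\gamma b$. The other agents and the term in $u$ contribute $O(\vartheta^mV_s)$. Hence $|\E_s[ZI]|$ is at least a positive constant times $V_s$, and $x_s'(\beta-\tilde\beta)=O(\vartheta^m)$ for $s=1,\dots,d$. These vectors form a basis, which completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:drift}}

\textit{Part (a).} Let $P_\alpha(c)$ be the one-wave transition matrix from state $i$ to state $o$. For $\delta=\pm\zeta/5$ and $|c|\le C$, I find $\pi_\pm>0$ and $c_\pm$ within $\zeta$ of $c$ such that
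\begin{equation}\label{eq:wave}
(1+\delta\sigma_o)P_\alpha(c)=(1+\delta\sigma_i)\,\pi_+P_{\alpha'}(c_+)+(1-\delta\sigma_i)\,\pi_-P_{\alpha'}(c_-).
\end{equation}
The backward substitution of Lemma~\ref{lem:glue}, applied wave by wave, then proves the claim. Its last factor $1\pm\delta\sigma_{y_0}$ is a positive constant given $y_0$.

Row $i$ on the left of~\eqref{eq:wave} sums to $1+\delta(\phi+\Delta\sigma_i)$. Taking $\pi_\pm=(1+\delta\phi\pm\Delta)/2$, which is positive for small $\zeta$, matches both row sums. It remains to match the log odds in each row. On the left they are $\hat c+\alpha\sigma_i/2$, with $\hat c=c+\log\{(1+\delta)/(1-\delta)\}$. On the right, the share of the first term in row $i$ minus that of the second is
\[
g_i=\frac{\Delta+\delta\sigma_i(1+\delta\phi)}{1+\delta\phi+\delta\sigma_i\Delta},\qquad\text{so}\qquad g_1-g_0=2\delta(1-\Delta^2)+O(\delta^2).
\]
Put $c_\pm=\bar c\pm\eta$ with $|\eta|\le|\delta|$. The log odds $\ell_i$ of row $i$ on the right are continuous, strictly increasing in $\bar c$, and within $|\eta|$ of $\bar c+\alpha'\sigma_i/2$. There is thus a continuous function $\bar c(\eta)$, within $|\eta|$ of $\hat c$, at which $\ell_0+\ell_1=2\hat c$. A Taylor expansion gives $\ell_i=\bar c+\alpha'\sigma_i/2+g_i\eta+O(\eta^2)$. Along $\bar c(\eta)$, therefore,
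\[
\ell_1-\ell_0-\alpha'=2\delta(1-\Delta^2)\eta+O(\delta^2|\eta|+\eta^2),
\]
uniformly over $|c|\le C$ and $|\alpha'-\alpha|\le1$. For small constants $\kappa_1$ and $\zeta_0$, the right side takes opposite signs at $\eta=\pm\kappa_1\delta$, with magnitude at least $\kappa\zeta^2$ for some $\kappa>0$. If $|\alpha'-\alpha|\le\kappa\zeta^2$, the intermediate value theorem supplies an $\eta$ with $\ell_1-\ell_0=\alpha$, which proves~\eqref{eq:wave}. Finally, $|c_\pm-c|\le2|\eta|+|\hat c-c|\le5|\delta|=\zeta$.

\medskip
\textit{Part (b).} Let $g_t=c_t-\log r(c_{t+1})$. The derivative of $\log r$ is $\Delta\in(-1,1)$, so $A_1=g_2-g_1$ and $A_2=g_3-g_4$ are at most $2\zeta$ in absolute value. Consider the four paths of $(y_1,\dots,y_5)$ with $y_1=1-y_2$, $y_4=1-y_3$, and $y_5=0$. Given $y_0$ and the effects, their probabilities are a common positive factor times
\[
\exp\{y_2(A_1-\alpha y_0)+y_3A_2+\alpha y_2y_3\}.
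\]
Let $\tilde\E$ be the expectation over the effects, reweighted by that factor. The observable log odds ratio between $y_2$ and $y_3$ on these four paths is
\[
\alpha+\log\frac{\tilde\E[e^{A_1}e^{A_2}]}{\tilde\E[e^{A_1}]\,\tilde\E[e^{A_2}]}.
\]
Both $e^{A_1}$ and $e^{A_2}$ equal $1+O(\zeta)$, so their covariance is $O(\zeta^2)$. The log odds ratio is therefore $\alpha+O(\zeta^2)$, with an absolute constant. The same holds for $\alpha'$, and the claim follows. \qed

\end{document}
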